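# A Pointwise Obstruction to Integrable Geodesics on Manifolds with General Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the geodesics of the Euclidean metric on $\{X\in\mathbb R^{n\times p}:X^\top BX=J\}$, where $B$ is nonsingular, $J$ is orthogonal, and both are symmetric or both are skew-symmetric. This family includes the symplectic, indefinite and generalized Stiefel manifolds and the hyperbolic manifold. For $n\ge4$ we prove that the geodesic flow is integrable only in three classical cases: a quadric, the Stiefel manifold and the rigid body. In every other case, no open subset has a complete family of real-analytic first integrals on its tangent bundle. There is also no complete family in the Nilsson class, which contains meromorphic functions, algebraic functions and Abelian integrals. The proof rests on a test for general polynomial constraints. The test uses three derivatives of the constraint at one complex point and needs no explicit geodesic. It gives the same conclusions for $\mathrm{SL}(n)$ with $n\ge3$, and for generic complete intersections of dimension at least two, cut out by nonlinear equations, other than quadrics.

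## 1. Introduction

This paper concerns the feasible region
$$
\mathcal M=\{X\in\mathbb R^{n\times p}:X^\top BX=J\},\tag{GO}
$$
with the metric induced by $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We impose the following conditions on (GO).

**Assumption 1.1.**

1. $B^\top=\epsilon B$ and $J^\top=\epsilon J$ for some $\epsilon\in\{1,-1\}$.
2. $B$ is nonsingular and $J^\top J=I_p$.
3. $\mathcal M$ is nonempty and $n\ge4$.

With $\phi(X)=BXJ^\top$, the constraint takes the form $X^\top\phi(X)=I_p$ of Zhang, Liu, Xiao and Tang [1]. They describe the tangent space, the gradient and the Hessian for this metric in a unified way. They then use a penalty function, because geodesics and their substitutes are costly. On the Stiefel manifold the geodesics do have a formula [2], so one may ask whether the unified description can be extended to geodesics.

We show that it cannot, in the sense of Definition 3 below. Table 1 gives the answer for the matrix examples of [1]. The remaining example, the tensor Stiefel manifold with a real transform, is a product of Stiefel manifolds in the block-diagonal model of [1], and is therefore integrable.

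**Table 1.** Integrability of the Euclidean geodesic flow for $n\ge4$. Here $p$ is the number of columns.

| Manifold | Data | Integrable exactly when |
|---|---|---|
| Stiefel | $B=I$, $J=I$ | always |
| Generalized Stiefel | $B\succ0$, $J=I$ | $p=1$, $p=n$, or $B$ is scalar |
| Symplectic Stiefel | $\epsilon=-1$ | $p=2$ |
| Indefinite Stiefel | $\epsilon=1$, $B$ indefinite | $p=1$ |
| Hyperbolic | $B$ indefinite, $B^2=I$, $J=I$ | $p=1$ |

### 1.1. Related Works

Projections and gradients for the Euclidean metric on the symplectic and indefinite Stiefel manifolds are derived in [3, 4]. Other metrics are treated in [5, 6], with explicit geodesics in [5]. Wang and Lim [7] show that the geodesic distance on the Stiefel manifold has no closed form. Their result concerns the two-point problem, whereas ours concerns the flow.

The generalized Stiefel manifold interpolates between Jacobi's ellipsoid ($p=1$) and the rigid body ($p=n$), both of which are integrable [8–11]. Integrability for intermediate $p$ was left open by Bloch, Crouch and Sanyal [12] and raised again by Fedorov and Jovanović [13, Section 3].

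The usual tool for disproving integrability is the theory of Morales-Ruiz and Ramis [14]. It requires a particular solution and concerns meromorphic integrals. Waters [15] applied it to the surface $xyz=1$, which is the set of diagonal matrices in $\mathrm{SL}(3)$. Kruglikov and Matveev [16] proved that a generic smooth metric has no nontrivial integral polynomial in the velocity. This does not decide the question for a given manifold.

Our argument uses two earlier ideas. Metrics that degenerate simply along a hypersurface, and coordinates adapted to them, were studied by Kossowski and Kriele [17]. In billiard theory, Tabachnikov [18] and Bialy and Mironov [19] turn a polynomial integral into an identity on a curve and then examine its complex inflection points. We apply a similar strategy on the complex hypersurface where the metric degenerates.

### 1.2. Contributions

Theorem 3.1 shows that a single complex point, satisfying explicit algebraic conditions, obstructs integrability on its connected component. The obstruction covers real-analytic integrals over arbitrarily small open subsets of the real manifold, including Killing tensors of every rank. It also covers multivalued integrals of Nilsson class.

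Theorem 4.1 applies this test to classify all manifolds satisfying Assumption 1.1. It settles the noncompact families in Table 1. It also answers the question of [12, 13] negatively when $n\ge4$, $1<p<n$ and $B$ is not scalar.

Theorems 5.1 and 5.2 apply the same test to $\mathrm{SL}(n)$ and to generic complete intersections.

### 1.3. Organization

Section 2 defines the notions of integrability that we use. Section 3 constructs the obstruction. Section 4 classifies the manifolds (GO), and Section 5 treats other constraints.

## 2. Preliminaries

### 2.1. Notations and terminologies

The inner product $\langle\cdot,\cdot\rangle$ is extended to complex vectors bilinearly, without conjugation. We write $e_j$ for coordinate vectors and $E_{ij}$ for matrix units.

Sections 2 and 3 deal with a general polynomial map $c:\mathbb R^N\to\mathbb R^k$. Its real and complex zero sets are $\mathcal M$ and $\mathcal M_{\mathbb C}$. We assume that $\mathrm Dc$ has rank $k$ on $\mathcal M_{\mathbb C}$, and set $d=N-k$. For $\lambda\in\mathbb C^k$ we put $c_\lambda=\lambda^\top c$. The Gram matrix of the constraints is
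$$
\Gamma(X)=\mathrm Dc(X)\,\mathrm Dc(X)^\top .
$$

Let $g$ be the restriction of $\langle\cdot,\cdot\rangle$ to $T\mathcal M_{\mathbb C}$. Its radical at $X$ is the intersection of the tangent and normal spaces, namely $\{\nabla c_\lambda(X):\Gamma(X)\lambda=0\}$. Hence $g$ degenerates exactly on $\Sigma=\{\det\Gamma=0\}$, which has no real points.

Away from $\Sigma$, the metric identifies the tangent and cotangent bundles. The geodesic flow is then Hamiltonian with $H(X,V)=\frac12\langle V,V\rangle$. We write $\dot F=\{H,F\}$, and call $F$ a *first integral* if $\dot F=0$.

### 2.2. Integrability

**Definition 1.** First integrals $F_1,\dots,F_r$ form a *complete family* if, on a nonempty open set, their differentials are independent and their common level sets are isotropic.

The case $r=d$ is Liouville integrability. Larger $r$ covers noncommutative integrability.

For $r$ independent functions on a symplectic manifold of dimension $2d$, the kernel of the matrix of Poisson brackets has dimension at most $2d-r$. Therefore
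$$
\operatorname{rank}\,(\{F_i,F_j\})\ge2(r-d),\tag{1}
$$
with equality exactly when the level set is isotropic. In particular, completeness persists under analytic continuation.

**Definition 2** ([20]). A holomorphic germ on a connected complex manifold is of *Nilsson class* if it continues along all paths outside a proper analytic subset $\mathcal S$, its branches span a finite-dimensional space, and they have moderate (at most polynomial) growth near $\mathcal S$.

Near a smooth piece $\{x=0\}$ of $\mathcal S$, such a function is a finite sum of terms $x^\alpha(\log x)^j$ with holomorphic coefficients. The class is closed under sums and products. It contains meromorphic and algebraic functions, their logarithms and complex powers, and Abelian integrals that depend algebraically on parameters.

**Definition 3.** We call $\mathcal M$ *polynomially integrable* if it has a complete family of polynomials in $(X,V)$. We call it *strongly non-integrable* if both of the following hold.

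(a) For no nonempty open set $U\subset\mathcal M$ is there a complete family that is real-analytic on $TU$, zero section included.

(b) No component of $T\mathcal M_{\mathbb C}$ carries a complete family of Nilsson class.

Curves are isotropic. So (b) also says that the geodesics cannot be described by $2d-1$ independent equations $F_i(X,V)=\text{const}$ of Nilsson class. Jacobi's solution for the ellipsoid is a description of this kind.

A *Killing tensor* is a first integral that is a homogeneous polynomial in $V$. We use the standard fact that Killing tensors of a given degree correspond to the parallel sections of a linear connection whose coefficients are polynomials in $g$, $g^{-1}$ and their derivatives [21].

**Lemma 2.1.** *If (a) fails, then some open subset of $\mathcal M$ has a complete family of Killing tensors. These continue holomorphically along every path in $\mathcal M_{\mathbb C}\setminus\Sigma$.*

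*Proof.* We may take $U$ connected, so the given family is complete on a dense open subset of $TU$. Expand its members in powers of $V$ near a point of the zero section. Differentiation along the flow raises the degree in $V$ by one, so each homogeneous term is a Killing tensor.

Choose a maximal independent set of these terms. At a generic point near the zero section, their differentials span those of the original family. Hence their level sets are isotropic.

The connection above is holomorphic on $\mathcal M_{\mathbb C}\setminus\Sigma$. Radial parallel transport extends a parallel germ at the center of a coordinate ball to a holomorphic section on the ball. This section is parallel by the identity theorem. A chain of balls gives the continuation along a path. ∎

## 3. Construction of a pointwise obstruction

### 3.1. Folds and their normal form

**Definition 4.** A pair $(X,V)\in T\mathcal M_{\mathbb C}$ is a *fold* if the following conditions hold, with all derivatives taken at $X$.

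- **(F1)** The kernel of $\Gamma$ is a line $\mathbb C\lambda$, and $\nu=\nabla c_\lambda$ satisfies $\mathrm D^2c_\lambda[\nu,\nu]\ne0$.
- **(F2)** $\mathrm D^2c_\lambda[\nu,V]=\mathrm D^2c_\lambda[V,V]=0$.
- **(F3)** For a solution $\mu$ of $\Gamma\mu=\mathrm D^2c[V,V]$,
$$
\tau:=\mathrm D^3c_\lambda[V,V,V]-3\,\mathrm D^2c_\lambda[V,\nabla c_\mu]-\mathrm D^2c_\mu[V,\nu]\ne0 .
$$

By (F2), $\mu$ exists, and $\tau$ does not depend on its choice.

**Lemma 3.1.** *Near a fold there are holomorphic coordinates $(x,y)$ on $\mathcal M_{\mathbb C}$ and linear fiber coordinates $(u,\eta)$ with the following properties. Write $w=(y,\eta)\in\mathbb C^{2d-2}$. Then $\Sigma=\{x=0\}$, the fold is a point $(x,u,w)=(0,0,w_0)$, and*
$$
\{F,G\}=\frac{F_uG_x-F_xG_u}{x}+\{F,G\}_w,\qquad H=h(w)+xs+x^2R,\qquad s=\tfrac12u^2+a(w).\tag{2}
$$
*Here $\{\cdot,\cdot\}_w$ is the canonical bracket in $w$, and $h,a,R$ are holomorphic. Moreover, $a(w_0)=0$ and $La(w_0)\ne0$, where $L=\{h,\cdot\}_w$.*

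*Proof.* We first describe $\Sigma$. At $X$ the radical of $g$ is $\mathbb C\nu$, so in local coordinates the adjugate of $g$ is a nonzero multiple of $\nu\nu^\top$. Extend $\nu$ to a tangent vector field $\tilde\nu$. The derivative of $\det g$ along a tangent vector $W$ is then a fixed nonzero multiple of
$$
\langle\nu,\partial_W\tilde\nu\rangle=-\mathrm D^2c_\lambda[W,\nu].
$$
By (F1) and (F2), $\det g$ vanishes simply on the smooth hypersurface $\Sigma$, with $\nu\notin T_X\Sigma$ and $V\in T_X\Sigma$. In particular, $g|_\Sigma$ is nondegenerate. Both $\lambda$ and $\nu$ extend holomorphically along $\Sigma$.

Let $x$ be a defining function of $\Sigma$. The field $x\operatorname{grad}x$ is holomorphic, and on $\Sigma$ it is a nonzero multiple of $\nu$. Choose coordinates $y$ that are constant along this field. Then
$$
g=x\,e(x,y)\,dx^2+g_{ij}(x,y)\,dy^i\,dy^j,\qquad e\ne0 .
$$
Multiplying $x$ by a unit $\varphi$ and repeating the construction divides $e|_\Sigma$ by $\varphi^3$. So we may assume $e(0,y)=1$.

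Put $u=e\dot x$ and $\eta_i=g_{ij}\dot y^j$. The momentum conjugate to $x$ is $xu$, and
$$
H=\frac{xu^2}{2e}+\frac12g^{ij}\eta_i\eta_j.\tag{3}
$$
This gives (2). The function $h$ generates the geodesic flow of $\Sigma$, and $a=-\frac12\partial_xg_{ij}\,\dot y^i\dot y^j$ at $x=0$.

Write $X(x,y)$ for the parametrization. Since $\langle X_x,X_{y^i}\rangle=0$, we have $\partial_xg_{ij}=-2\langle X_x,X_{y^iy^j}\rangle$. On $\Sigma$, the vector $X_x$ is a nonzero multiple of $\nu$. Hence, as a function of $W\in T\Sigma$, $a$ is a nonvanishing multiple of $\mathrm D^2c_\lambda[W,W]$. In particular $a(w_0)=0$.

It remains to differentiate $\mathrm D^2c_\lambda[\dot\gamma,\dot\gamma]$ along the geodesic $\gamma$ of $\Sigma$ with initial data $(X,V)$. Its initial acceleration $A$ is orthogonal to $T_X\Sigma$ and satisfies $\mathrm Dc[A]=-\Gamma\mu$. So $A+\nabla c_\mu$ is tangent to $\mathcal M_{\mathbb C}$ and orthogonal to $T_X\Sigma$, which makes it a multiple of $\nu$. The derivative at time zero is therefore
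$$
\mathrm D^3c_\lambda[V,V,V]-2\,\mathrm D^2c_\lambda[V,\nabla c_\mu]+\mu^\top\Gamma\dot\lambda .
$$
Differentiating $\Gamma\lambda=0$ gives
$$
\mu^\top\Gamma\dot\lambda=-\mu^\top\dot\Gamma\lambda=-\mathrm D^2c_\mu[V,\nu]-\mathrm D^2c_\lambda[V,\nabla c_\mu].
$$
Thus the derivative equals $\tau$, and $La(w_0)\ne0$. ∎

We shrink the neighborhood so that $La$ vanishes nowhere, and set
$$
\mathcal Z=\{x=u=a=0\}.
$$
Every point of the manifold $\mathcal Z$ has the properties in Lemma 3.1, so we may move the base point within $\mathcal Z$. By (2), the vector field $F\mapsto x\dot F$ is holomorphic and restricts to $-s\,\partial_u$ on $\{x=0\}$. Also $\dot x=u+xR_u$.

### 3.2. Basic properties of first integrals near a fold

The main step shows that $\{x=0\}$ is the only invariant analytic hypersurface containing $\mathcal Z$.

**Lemma 3.2.** *Let $P$ be a holomorphic germ at a point of $\mathcal Z$, not divisible by $x$. Suppose that $x\dot P=\kappa P$ with $\kappa$ holomorphic. Then $P$ does not vanish identically on $\mathcal Z$.*

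*Proof.* The germ $s$ is prime because $da\neq0$. Write $P|_{x=0}=s^mU$ with $m\ge0$ and $s\nmid U$. On $\{x=0\}$ the hypothesis reads
$$
-sU_u=(\kappa+mu)U.
$$
Hence $s$ divides $\kappa+mu$, and $U_u/U$ is holomorphic. Integrating in $u$ shows that $U$ is a unit times a holomorphic function $f(w)\not\equiv0$.

Dividing $P$ by a unit preserves the hypothesis. So we may assume $P|_{x=0}=fs^m$, and then $\kappa|_{x=0}=-mu$. It follows that
$$
F=x^mP=x^mfs^m+x^{m+1}F_1(u,w)+O(x^{m+2})
$$
satisfies $\dot F=\chi F$, where $\chi=(m\dot x+\kappa)/x$ is holomorphic.

By (2), the coefficient of $x^m$ in this equation is
$$
(m+1)uF_1-s\,\partial_uF_1+mf\,(R_us^m-2Ru\,s^{m-1})+L(fs^m)=\chi fs^m,
$$
where $R$ and $\chi$ are evaluated at $x=0$. After division by $s^{m+2}$, it becomes
$$
\frac{\partial}{\partial u}\left(\frac{F_1}{s^{m+1}}-\frac{mfR}{s^2}\right)=\frac{Lf-\chi f}{s^2}+\frac{mf\,La}{s^3}.\tag{4}
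$$

Fix $w$ with $a(w)$ small and nonzero, and let $\rho^2=-2a(w)$. The left side of (4) has no residue at $u=\rho$. Since $s=\frac12(u-\rho)(u+\rho)$, the residues on the right are given by
$$
\operatorname{Res}\frac1{s^2}=-\frac1{\rho^3},\qquad
\operatorname{Res}\frac1{s^3}=\frac3{2\rho^5},\qquad
\operatorname{Res}\frac{\chi}{s^2}=\frac{\rho\chi_u-\chi}{\rho^3}.
$$
Consequently
$$
\frac{Lf}{f}+\frac{3m}{4}\,\frac{La}{a}=(\chi-\rho\chi_u)\big|_{u=\rho}.\tag{5}
$$
The right side of (5) is bounded.

The integral curves of $L$ through $\{a=0\}$ fill a neighborhood. Choose one on which $f\not\equiv0$. At its intersection with $\{a=0\}$, the function $a$ has a simple zero and $f$ vanishes to some order $l\ge0$. The left side of (5) has residue $l+3m/4$ there. Boundedness forces $l=m=0$, so $P\ne0$ at the corresponding point of $\mathcal Z$. ∎

**Lemma 3.3.** *The following hold for germs at a point of $\mathcal Z$.*

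1. *If $x^\alpha P$ is a first integral, where $\alpha\in\mathbb C$ and $P$ is holomorphic and not divisible by $x$, then $\alpha=0$. In particular, a holomorphic first integral that vanishes on $\{x=0\}$ is zero.*
2. *The restriction of a holomorphic first integral $F$ to $\{x=0\}$ is a function $f(w)$ with $Lf=0$.*
3. *If $F,\tilde F$ are holomorphic first integrals with restrictions $f,\tilde f$, then $\{F,\tilde F\}$ is holomorphic and restricts to $\{f,\tilde f\}_w$.*

*Proof.* In item 1 we have $x\dot P=-\alpha\dot xP$. By Lemma 3.2, $P$ is nonzero at some point of $\mathcal Z$. On $\{x=0\}$ the equation reads $sP_u=\alpha uP$. Near that point there are points with $s=0$ and $uP\ne0$, so $\alpha=0$.

For item 2, the equation $sF_u=0$ on $\{x=0\}$ shows that $F=f(w)+xF_1+O(x^2)$. Identity (4) holds with $m=0$ and $\chi=0$. Its residue gives $Lf=0$.

The same identity then gives $F_1=f_1(w)s$, and likewise $\tilde F_1=\tilde f_1(w)s$. The first term of the bracket in (2) is therefore holomorphic. On $\{x=0\}$ it equals $f_1u\cdot\tilde f_1s-f_1s\cdot\tilde f_1u=0$. This proves item 3. ∎

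**Proposition 3.1.** *No complete family of first integrals is holomorphic near a point of $\mathcal Z$.*

*Proof.* Suppose that $F_1,\dots,F_r$ is such a family, and let $f_1,\dots,f_r$ be the restrictions to $\{x=0\}$. We claim that the $f_i$ are independent.

The set where $(f_1,\dots,f_r)$ has maximal rank is open, dense and invariant under $L$. It therefore contains a point $w_1$ with $a(w_1)=0$. If this rank were less than $r$, the constant rank theorem would give a nonzero holomorphic germ $\Phi$ with $\Phi(f_1,\dots,f_r)=0$ near $w_1$. Then $\Phi(F_1,\dots,F_r)$ would be a first integral near $(0,0,w_1)$ that vanishes on $\{x=0\}$. By Lemma 3.3 it would be zero, contradicting the independence of the $F_i$.

The $f_i$ live on a symplectic manifold of dimension $2(d-1)$. By (1), their bracket matrix has rank at least $2(r-d)+2$ at $w_1$. By Lemma 3.3, this matrix is a value of $(\{F_i,F_j\})$. But completeness and the identity theorem bound the rank of the latter by $2(r-d)$ everywhere. ∎

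### 3.3. Extension of first integrals

We use the following observation twice. Let a holomorphic vector field be transverse to a smooth hypersurface, and let $F$ be a multivalued first integral on the complement. In flow-box coordinates, each branch of $F$ is independent of the transverse variable. So it is single-valued and extends holomorphically across the hypersurface.

**Lemma 3.4.** *A Killing tensor that continues along all paths in $\{x\ne0\}$ is holomorphic near the fold.*

*Proof.* Put $x=\xi^2$ and $v=\xi u$. By (3), $H$ is holomorphic in $(\xi,v,w)$. The symplectic form becomes $2\xi^2\,dv\wedge d\xi+d\eta\wedge dy$. Hence $\xi^2\,d/dt$ is a holomorphic vector field with $\xi^2\dot\xi=v/(2e)$.

This field is transverse to $\{\xi=0\}$ at $(0,1,w_0)$, so the Killing tensor $F$ is holomorphic there. It is a polynomial in $(v,\eta)$, and interpolation shows that its coefficients are holomorphic in $(\xi,y)$.

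Thus $F=F_++x^{1/2}F_-$, with $F_\pm$ holomorphic in $(x,u,w)$. Each summand is a first integral, and Lemma 3.3 gives $F_-=0$. ∎

**Lemma 3.5.** *Every branch of a first integral of Nilsson class is holomorphic at the generic points of $\mathcal Z$.*

*Proof.* Locally, enlarge the singular set to a hypersurface, and consider its components other than $\{x=0\}$.

If a component is invariant under $x\,d/dt$, its defining function satisfies the hypothesis of Lemma 3.2. We can therefore move the base point in $\mathcal Z$ off that component.

Any other component is generically transverse to the flow, and all branches extend across it at such points. By Hartogs' theorem, the integral $F$ now continues along all paths in $\{x\ne0\}$.

Definition 2 then gives a finite sum
$$
F=\sum_\alpha x^\alpha\sum_jF_{\alpha j}(\log x)^j .
$$
Here the exponents $\alpha$ are distinct modulo $\mathbb Z$, and the $F_{\alpha j}$ are meromorphic with poles only on $\{x=0\}$. The functions $x^\alpha(\log x)^j$ are linearly independent over the meromorphic functions. So $x^\alpha F_{\alpha l}$ is a first integral, where $l$ is the highest power of the logarithm occurring with $\alpha$.

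By Lemma 3.3, only the exponent $\alpha=0$ is needed, and $F_{0l}$ is holomorphic and not divisible by $x$. By Lemma 3.2, we may assume that $F_{0l}$ is a unit.

Suppose that $l\ge1$. The coefficient of $(\log x)^{l-1}$ in $\dot F=0$ shows that $\log x+Q$ is a first integral, where $Q=F_{0,l-1}/(lF_{0l})$.

If $Q$ has leading term $x^{-m}Q_0$ with $m>0$, then $muQ_0+s\,\partial_uQ_0=0$. So $s^mQ_0$ is independent of $u$. It vanishes where $s=0$, hence $Q_0=0$, a contradiction.

Thus $Q$ is holomorphic, and the first integral $xe^Q$ contradicts Lemma 3.3. Therefore $l=0$, and $F$ is holomorphic. ∎

**Theorem 3.1.** *Let $c$ be a real polynomial map whose Jacobian has full row rank on $\mathcal M_{\mathbb C}$. If each connected component of $\mathcal M_{\mathbb C}$ carries a fold, then $\mathcal M$ is strongly non-integrable.*

*Proof.* Removing a proper analytic subset does not disconnect a connected complex manifold.

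If (a) fails, continue the Killing tensors of Lemma 2.1 along a common path to a neighborhood of a fold, and apply Lemma 3.4. If (b) fails, continue the given family in the same way and apply Lemma 3.5. In both cases we obtain a complete family that is holomorphic near a point of $\mathcal Z$. This contradicts Proposition 3.1. ∎

## 4. Classification of the manifolds (GO)

### 4.1. Block-diagonal folds

For (GO), the multipliers are matrices $\Lambda=\epsilon\Lambda^\top$, and we take $c_\Lambda=\frac12\operatorname{tr}((X^\top BX-J)\Lambda)$. Then
$$
\nabla c_\Lambda=BX\Lambda,\qquad \mathrm D^2c_\Lambda[V,W]=\langle V,BW\Lambda\rangle,\qquad \mathrm D^3c_\Lambda=0 .
$$
The Jacobian has full rank on $\mathcal M_{\mathbb C}$, because $BX$ has full column rank.

Set $G=X^\top B^\top BX$ and $K=X^\top B^\top BV$. Then $\Gamma$ is the Lyapunov operator $\Lambda\mapsto\frac12(G\Lambda+\Lambda G)$, which one inverts to project onto the tangent space. Writing $S=\mu^\top$, we obtain
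$$
GS+SG=2V^\top BV,\qquad \tau=-\operatorname{tr}\big(\Lambda S(3K+K^\top)\big).\tag{6}
$$

Real or complex orthogonal changes of rows and columns preserve $\langle\cdot,\cdot\rangle$, and hence preserve folds. We may therefore put $B$ and $J$ in diagonal or $2\times2$ block-diagonal form. We look for folds of the shape
$$
B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\quad
J=\begin{pmatrix}J_1&0\\0&J_2\end{pmatrix},\quad
X=\begin{pmatrix}Y&0\\0&Z\end{pmatrix},\quad
V=\begin{pmatrix}0&V_{12}\\V_{21}&V_{22}\end{pmatrix}.
$$
In this case $G=\operatorname{diag}(G_1,G_2)$, and
$$
K_{11}=0,\qquad K_{12}=Y^\top B_1^\top B_1V_{12},\qquad K_{21}=Z^\top B_2^\top B_2V_{21}.
$$

**Lemma 4.1.** *Let $X\in\mathcal M_{\mathbb C}$ have the form above, with $Z$ real. Assume one of the following.*

- *$\epsilon=1$, $G_1$ is the $1\times1$ zero matrix, and $\Lambda_1=1$.*
- *$G_1=\operatorname{diag}(\delta,-\delta)$ with $\delta\in i\mathbb R\setminus\{0\}$, and $\Lambda_1=E_{12}+\epsilon E_{21}$.*

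*Put $\nu_1=B_1Y\Lambda_1$. Suppose that $\theta:=\operatorname{tr}(\nu_1^\top B_1\nu_1\Lambda_1)\ne0$, and that*
$$
Y^\top B_1V_{12}=-V_{21}^\top B_2Z,\qquad Z^\top B_2V_{22}+V_{22}^\top B_2Z=0,\qquad \operatorname{tr}(V_{21}^\top B_2V_{21}\Lambda_1)=0.\tag{7}
$$
*Then $V$ is tangent, (F1) and (F2) hold, and*
$$
\tau=-\operatorname{tr}\big(\Lambda_1S_{12}(3K_{21}+K_{12}^\top)\big),\qquad G_1S_{12}+S_{12}G_2=2V_{21}^\top B_2V_{22}.\tag{8}
$$

*Proof.* The block $G_2$ is positive definite, while the eigenvalues of $G_1$ lie on the imaginary axis. So $\ker\Gamma$ is supported in the first block and is spanned by $\Lambda=\operatorname{diag}(\Lambda_1,0)$. Since $\mathrm D^2c_\Lambda[\nu,\nu]=\theta$, condition (F1) holds.

The first two equations in (7) express tangency. The third is $\mathrm D^2c_\Lambda[V,V]=0$. Finally, $K_{11}=0$ gives $\mathrm D^2c_\Lambda[\nu,V]=\operatorname{tr}(\Lambda^\top K\Lambda)=0$, and reduces (6) to (8). ∎

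### 4.2. Existence of folds

Assumption 1.1 is in force in the next three propositions.

**Proposition 4.1.** *If $\epsilon=1$, $2\le p<n$ and $B$ is not scalar, then a fold exists.*

*Proof.* Take $B=\operatorname{diag}(b_j)$ and $J$ diagonal. By the law of inertia, $\mathcal M$ contains a matrix whose columns are multiples of distinct coordinate vectors. Since $p<n$ and $B$ is not scalar, some used coordinate and some unused coordinate have different values of $b_j$. Label them $1$ and $2$, and put the corresponding column first. The other columns give a real block $Z$ of size $(n-2)\times(p-1)$.

Since $b_1\ne b_2$, there is $Y\in\mathbb C^2$ with
$$
Y^\top B_1Y=J_1,\qquad Y^\top B_1^2Y=0 .
$$
Both entries of $Y$ are nonzero. By the Cayley–Hamilton theorem, $\theta=Y^\top B_1^3Y=-b_1b_2J_1\ne0$.

Since $n-2\ge2$, there is a nonzero complex vector $V_{21}$ with $V_{21}^\top B_2V_{21}=0$. It is linearly independent of the first column $z$ of $Z$, because $z^\top B_2z\ne0$. Hence some skew-symmetric $\Omega$ satisfies $V_{21}^\top B_2\Omega B_2z\ne0$. Set $V_{22}=\Omega B_2Z$. Then the last two equations in (7) hold, and $S_{12}\ne0$.

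The vectors $B_1Y$ and $B_1^2Y$ are linearly independent. So we can satisfy the first equation in (7) while giving $K_{12}=Y^\top B_1^2V_{12}$ any prescribed value. By (8), some value gives $\tau\ne0$. ∎

**Proposition 4.2.** *If $\epsilon=1$, $p=n$ and $B$ is indefinite, then a fold exists.*

*Proof.* Take $B=\operatorname{diag}(b_j)$ and $J=\operatorname{diag}(\sigma_j)$, where $\sigma_j=\operatorname{sign}b_j$ and $b_1>0>b_2$. We may assume that
$$
b_3\ne b_4\qquad\text{or}\qquad b_3=b_4\in\{b_1,b_2\}.
$$
Otherwise, exchange $b_3$ with whichever of $b_1,b_2$ has the same sign. Put
$$
Y=\frac1{\sqrt2}\,|B_1|^{-1/2}\begin{pmatrix}1&i\\i&1\end{pmatrix},\qquad Z=|B_2|^{-1/2}.
$$
Then $Y^\top B_1Y=J_1$, $\operatorname{tr}G_1=0$ and $\det G_1=|b_1b_2|$.

A complex orthogonal change of the first two columns makes $G_1=\operatorname{diag}(\delta,-\delta)$, with $\delta$ imaginary. After this change,
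$$
J_1=\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix},\qquad\alpha^2+\beta^2=1 .
$$
The matrix $T=G_1J_1$ equals $Y^\top B_1Y^{-\top}$. Taking traces gives $2\alpha\delta=b_1+b_2$. So $\alpha\in i\mathbb R$ and $\beta\ne0$. Since $Y^\top B_1^3Y=G_1J_1G_1$, we get $\theta=-2\delta^2\beta\ne0$.

Index the second block by $3,\dots,n$, and choose $\xi_3,\xi_4\in\{e_1,e_2\}$. Let row $j$ of $V_{21}$ be $|b_j|^{-1/2}\xi_j^\top$ for $j=3,4$, and zero otherwise. Define $V_{22}$ by $Z^\top B_2V_{22}=E_{43}-E_{34}$, and $V_{12}$ by the first equation in (7). Then all of (7) holds, and
$$
(3K_{21}^\top+K_{12})e_j=\sigma_j(3b_jI-T)\xi_j\qquad(j=3,4),
$$
$$
S_{12}e_3=2(G_1+|b_3|I)^{-1}\xi_4,\qquad S_{12}e_4=-2(G_1+|b_4|I)^{-1}\xi_3 .
$$
The other columns of $S_{12}$ vanish. Therefore $-\tau/2=\xi_4^\top P_3\xi_3-\xi_3^\top P_4\xi_4$, where
$$
P_j=\begin{pmatrix}b_j+\sigma_j\delta&0\\0&b_j-\sigma_j\delta\end{pmatrix}^{-1}
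\begin{pmatrix}\delta\beta&3b_j-\alpha\delta\\3b_j-\alpha\delta&-\delta\beta\end{pmatrix}.
$$

If $b_3\ne b_4$, take $\xi_3=\xi_4=e_1$. Then
$$
-\frac\tau2=\delta\beta\left(\frac1{b_3+\sigma_3\delta}-\frac1{b_4+\sigma_4\delta}\right).
$$
This is nonzero, because the denominators have different real parts.

If $b_3=b_4\in\{b_1,b_2\}$, take $\xi_3=e_2$ and $\xi_4=e_1$. Then
$$
-\frac\tau2=\frac{6b_3-b_1-b_2}{2}\left(\frac1{b_3+\sigma_3\delta}-\frac1{b_3-\sigma_3\delta}\right).
$$
This is nonzero, because $b_1$ and $b_2$ have opposite signs. ∎

**Proposition 4.3.** *If $\epsilon=-1$ and $p\ge4$, then a fold exists.*

*Proof.* Let $\mathsf J=E_{12}-E_{21}\in\mathbb R^{2\times2}$. Take $B=\operatorname{diag}(b_1\mathsf J,b_2\mathsf J,\dots)$ with $b_j>0$, and $J=\operatorname{diag}(\mathsf J,\dots,\mathsf J)$. With $\zeta=e^{i\pi/4}$, put
$$
Y=b_1^{-1/2}\operatorname{diag}(\zeta,\zeta^{-1}).
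$$
Let $Z$ have diagonal blocks $b_j^{-1/2}I_2$ for $2\le j\le p/2$, followed by zero rows. Then $G_1=\operatorname{diag}(ib_1,-ib_1)$ and $\theta=-2b_1\det\nu_1\ne0$.

Let $V$ vanish outside its leading $4\times4$ submatrix. In that submatrix take the $2\times2$ blocks
$$
V_{12}=-b_1^{-1/2}\zeta^{-1}E_{22},\qquad V_{21}=b_2^{-1/2}E_{11},\qquad V_{22}=b_2^{-1/2}(E_{11}-E_{22}).
$$
Then (7) holds. The corresponding blocks in (8) are
$$
K_{12}=ib_1E_{22},\qquad K_{21}=b_2E_{11},\qquad S_{12}=-\frac{2E_{12}}{b_2+ib_1}.
$$
Hence $\tau=-2ib_1/(b_2+ib_1)\ne0$. ∎

### 4.3. The classification

**Theorem 4.1.** *Suppose that Assumption 1.1 holds. Then $\mathcal M$ is polynomially integrable in the following cases.*

1. *$\mathcal M$ is a quadric, that is, $(\epsilon,p)=(1,1)$ or $(\epsilon,p)=(-1,2)$.*
2. *$\epsilon=1$ and $B$ is scalar.*
3. *$\epsilon=1$, $p=n$ and $B$ is definite.*

*In every other case, $\mathcal M$ is strongly non-integrable.*

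*Proof.* The three listed cases are classical.

In case 1, $\mathcal M$ is a nondegenerate central quadric. Moser's polynomial integrals [8] commute for any signature and multiplicities, since the identities involved are algebraic in the matrix of the quadric. Suppose that this matrix has $q$ distinct eigenvalues. Reduction by the rotations of its eigenspaces leaves $q-1$ degrees of freedom. At zero angular momentum, the reduced system is a quadric with distinct eigenvalues. So $q-1$ of the integrals are independent on the reduced space there, and hence generically. Together with the angular momenta they give a complete family; compare [9].

In case 2, $\mathcal M$ is a rescaled Stiefel manifold. The momenta and the polynomial invariants of the action of $\mathrm{SO}(n)\times\mathrm{SO}(p)$ give a complete family [13, Theorem 4.5].

In case 3, write $X=|B|^{-1/2}Q$ with $Q$ orthogonal. The metric $\operatorname{tr}(\dot Q^\top|B|^{-1}\dot Q)$ is that of the $n$-dimensional rigid body. Manakov's integrals and the conserved angular momenta give a complete family, also when eigenvalues are repeated [10, 11].

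Every other case falls under one of Propositions 4.1–4.3. By Witt's theorem, the complex group preserving $B$ acts transitively on $\mathcal M_{\mathbb C}$. For $\epsilon=-1$ this group is connected. For $\epsilon=1$ it has two components, and the second contains a Euclidean reflection in an eigenvector of $B$. So every component of $\mathcal M_{\mathbb C}$ carries a fold, and Theorem 3.1 applies. ∎

**Remark 1.** The condition $n\ge4$ cannot be dropped. For $B=\operatorname{diag}(1,1,2)$ and $J=I_2$, the manifold has dimension three. The energy and two commuting angular momenta make it integrable, although it is not in the list.

## 5. Other polynomial constraints

For a single equation we may take $\mu=0$, so (F3) becomes $\mathrm D^3c[V,V,V]\ne0$. In particular, a quadric has no folds, in agreement with its integrability.

**Theorem 5.1.** *For $n\ge3$, the group $\mathrm{SL}(n,\mathbb R)$ with the Euclidean metric is strongly non-integrable.*

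*Proof.* Let $c=\det X-1$. Choose a diagonal $X\in\mathrm{SL}(n,\mathbb C)$ such that $D=X^{-2}$ is a multiple of $\operatorname{diag}(1,\dots,1,1-n)$. Then $\nu=XD$ and $\Gamma=\operatorname{tr}D=0$. For traceless $W$ and $W'$,
$$
\mathrm D^2c[XW,XW']=-\operatorname{tr}(WW'),\qquad \mathrm D^3c[XW,XW,XW]=2\operatorname{tr}W^3 .
$$
Since $\operatorname{tr}D^2\ne0$, condition (F1) holds. The tangent vector $V=X(E_{12}+E_{23}+E_{31})$ satisfies (F2) and gives $\tau=6$. As $\mathrm{SL}(n,\mathbb C)$ is connected, Theorem 3.1 applies. ∎

**Theorem 5.2.** *Fix $N-k\ge2$ and degrees $m_1\ge\dots\ge m_k\ge2$, with $(k,m_1)\ne(1,2)$. Consider the space of real polynomial maps $c:\mathbb R^N\to\mathbb R^k$ with $\deg c_j\le m_j$. Outside a proper algebraic subset of this space, $\mathcal M$ is empty or strongly non-integrable.*

*Proof.* We first allow complex coefficients. Use coordinates $t_1,\dots,t_N$, and put $\ell_\pm=t_1\pm it_2$.

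If $m_1\ge3$, take
$$
c_1=\ell_++\ell_-^2+t_3^3,\qquad c_j=t_{j+2}\quad(j\ge2).
$$
Otherwise $k\ge2$, and we take
$$
c_1=\ell_++\ell_-^2+t_3t_4,\qquad c_2=t_4-\tfrac12t_3^2,\qquad c_j=t_{j+2}\quad(j\ge3).
$$
In both cases the Jacobian at the origin has full rank, $\Gamma=\operatorname{diag}(0,1,\dots,1)$ and $\mathrm D^2c_1[\nu,\nu]=8$. The pair $(0,e_3)$ is a fold, with $\tau=6$ and $\tau=3$ respectively.

By the proof of Lemma 3.1, a fold amounts to a simple zero of $a$ along a geodesic of $\Sigma$, at a point where (F1) holds. The hypersurface $\Sigma$, condition (F1) and this simple zero all persist under small changes of $c$. So the maps with a fold contain a nonempty open set in the usual topology.

By Chevalley's theorem, these maps form a constructible set. It therefore contains a nonempty Zariski-open set. By Bertini's theorem, a generic map also has a connected zero set on which its Jacobian has full rank. The real points of a proper complex algebraic subset form a proper real algebraic subset, so Theorem 3.1 completes the proof. ∎

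## 6. Conclusion

For $n\ge4$, the only manifolds (GO) with integrable Euclidean geodesics are the quadric, the Stiefel manifold and the rigid body. In the other cases, the obstruction lies at complex points where the Lyapunov operator of the tangent projection is singular. The gradient and the Hessian thus have a common description on the whole family [1], but the classical solutions for geodesics do not extend to it.

The theorems concern the Euclidean metric and the classes of integrals in Definition 3. They do not exclude integrals that are merely smooth, and they give no lower bound on the cost of approximating a geodesic numerically. We have not classified the cases with $n\le3$.

## References

1. Y. Zhang, X. Liu, N. Xiao, C. Tang, Improved penalty function approaches for optimization problems with general orthogonality, arXiv:2604.26484.
2. A. Edelman, T. A. Arias, S. T. Smith, The geometry of algorithms with orthogonality constraints, SIAM J. Matrix Anal. Appl. 20 (1998).
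3. B. Gao, N. T. Son, P.-A. Absil, T. Stykel, Geometry of the symplectic Stiefel manifold endowed with the Euclidean metric, arXiv:2103.00459.
4. D. V. Tiep, N. T. Son, A Riemannian gradient descent method for optimization on the indefinite Stiefel manifold, arXiv:2410.22068.
5. T. Bendokat, R. Zimmermann, The real symplectic Stiefel and Grassmann manifolds: metrics, geodesics and applications, arXiv:2108.12447.
6. Z. Peng, B. Gao, Generalized quadratic matrix manifolds: Riemannian geometry and computations, arXiv:2610.28159.
7. R. T. Wang, L.-H. Lim, No closed-form formula for Stiefel geodesics, arXiv:2610.37568.
8. J. Moser, Geometry of quadrics and spectral theory, in: The Chern Symposium 1979, Springer, 1980, pp. 147–188.
9. B. Jovanović, The Jacobi–Rosochatius problem on an ellipsoid: the Lax representations and billiards, Arch. Ration. Mech. Anal. 210 (2013).
10. S. V. Manakov, Note on the integration of Euler's equations of the dynamics of an $n$-dimensional rigid body, Funct. Anal. Appl. 10 (1976).
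11. V. Dragović, B. Gajić, B. Jovanović, Singular Manakov flows and geodesic flows on homogeneous spaces, arXiv:0901.2444.
12. A. M. Bloch, P. E. Crouch, A. K. Sanyal, A variational problem on Stiefel manifolds, Nonlinearity 19 (2006).
13. Yu. N. Fedorov, B. Jovanović, Geodesic flows and Neumann systems on Stiefel varieties: geometry and integrability, Math. Z. 270 (2012) 659–698; arXiv:1011.1835.
14. J. J. Morales-Ruiz, J.-P. Ramis, Galoisian obstructions to integrability of Hamiltonian systems, Methods Appl. Anal. 8 (2001).
15. T. Waters, Non-integrability of geodesic flow on certain algebraic surfaces, arXiv:1203.2462.
16. B. Kruglikov, V. S. Matveev, The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta, arXiv:1510.01493.
17. M. Kossowski, M. Kriele, Transverse, type changing, pseudo Riemannian metrics and the extendability of geodesics, Proc. R. Soc. Lond. A 444 (1994).
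18. S. Tabachnikov, On algebraically integrable outer billiards, Pacific J. Math. 235 (2008).
19. M. Bialy, A. E. Mironov, Angular billiard and algebraic Birkhoff conjecture, Adv. Math. 313 (2017).
20. N. Nilsson, Some growth and ramification properties of certain integrals on algebraic manifolds, Ark. Mat. 5 (1965).
21. T. Wolf, Structural equations for Killing tensors of arbitrary rank, Comput. Phys. Commun. 115 (1998).
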